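# A sharp nonlinearity threshold for the worst-case horizon of state-constrained MPC of exponentially incrementally ISS systems, with application to GRU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the horizon of a Nonlinear Model Predictive Control (NMPC) law must be when an exponentially incrementally Input-to-State Stable system has hard state constraints and no terminal set is computed. The model is assumed exact, with a linear input gain, a bounded invariant set, a compact convex input set, and a Lipschitz constraint that holds strictly at the setpoint. The goal is to regulate every state that some controller can regulate with constraint margin $\varepsilon$. We give explicit horizons that do not depend on the state dimension. They are governed by an index $\nu$, which compares the curvature of the system's response with the clearance of the setpoint. The horizon is $O(\log(1/\varepsilon))$ if $\nu<1$, $O(\varepsilon^{-1/2})$ if $\nu=1$, and $\exp O(\log^2(1/\varepsilon))$ in general. In the worst case, these orders are optimal among all laws that know the constraint only through the input sequences admissible over their horizon. For contractive Gated Recurrent Unit (GRU) networks with convex constraints, $\nu$ is bounded from the weights. For every $\nu>1$, the quasi-polynomial order is attained, up to a constant in the exponent, by single-input contractive GRUs of polylogarithmic size with two linear constraints.

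## 1. Introduction

Model Predictive Control is valued largely because it enforces constraints. When the model is a Recurrent Neural Network (RNN), the terminal ingredients that usually certify this are hard to compute, and they depend on the setpoint. Bonassi, La Bella, Farina and Scattolini [1] showed that they can be avoided if the model is exponentially incrementally Input-to-State Stable ($\delta$ISS), a property that can be imposed during training [2]. It is then enough to extend the prediction, under a constant input, for an explicitly known number of steps. Finite-tail costs of this kind are also studied in [3–5].

The result of [1] covers input constraints only, and state constraints are left there as future work. They change the nature of the problem. Without them, the constant equilibrium input already regulates the system from every state. With them, a long detour may be needed, and a controller that does not look far enough ahead may enter a dead end.

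Several partial answers are available. For GRU models, a constrained design with terminal ingredients is given in [6]. Without terminal constraints, every sublevel set of the infinite-horizon cost is stabilized by a sufficiently long horizon [7]. The recent scheme [8] covers the states that can be steered close to the setpoint within its control horizon. These results do not say how long a detour can be, so they give no a priori horizon for a nearly maximal domain of attraction. For linear systems with convex constraints, the feasible set approaches the maximal one exponentially fast in the horizon [9, 10]. Since a $\delta$ISS system forgets its past exponentially fast, the same might be expected of it.

We show that this expectation is correct below a precise amount of nonlinearity and can fail drastically above it. Let $\varepsilon$ be the constraint margin and $\nu$ the index of Definition 1. The worst-case horizon is as follows.

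| Index | Horizon | Sufficiency | Necessity |
|---|---|---|---|
| $\nu<1$ | $\Theta(\log(1/\varepsilon))$ | Theorem 1 | Theorem 3 |
| $\nu=1$ | $\Theta(\varepsilon^{-1/2})$ | Theorem 1 | Theorem 3 |
| $\nu>1$ | $\exp\Theta(\log^2(1/\varepsilon))$ | Theorem 1 | Theorem 4 |

The upper bounds hold under Assumptions 1 and 2, and they tolerate an initial observer error proportional to $\varepsilon$. The lower bounds hold for suitable values of the remaining system constants. They apply to every law that sees the constraint only through its admissible input sequences, whatever its cost. For $\nu<1$, a logarithmic horizon also preserves feasibility under arbitrary switching among setpoints with common constants (Theorem 2), without the artificial references of [11].

The proofs use some known ideas. Scaling a trajectory toward the equilibrium is the classical linear argument [9, 10], and its persistence under small curvature is in the spirit of Polyak's convexity principle [12]. Recent inputs were used as symbolic states in [13], and their number reflects the metric entropy of exponentially fading memory [14]. The link between robustness margins and space-bounded computation goes back to [15]. To our knowledge, the threshold, the explicit nonlinear horizons and the matching lower bounds are new.

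Section 2 states the control problem. Section 3 presents the NMPC law and the horizon bounds, and Section 4 treats GRUs. Section 5 evaluates the bounds, and Section 6 concludes. All proofs are in the Appendix.

### Notation

The symbol $\|\cdot\|$ denotes a fixed, arbitrary norm on the state space. We write $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm, and $\|v\|_R^2=v'Rv$. The $i$-th component of $v$ is $[v]_i$, and $\circ$ is the Hadamard product. The sigmoid $\sigma$ and $\tanh$ act element-wise.

## 2. Control problem

Consider the system

$$x_{k+1}=\varphi(x_k,u_k),\qquad y_k=g(x_k). \tag{1}$$

The input lies in a compact convex set $\mathcal U\subset\mathbb R^{n_u}$, and $\mathcal X\subset\mathbb R^{n_x}$ is invariant for all such inputs.

**Assumption 1 (Exponential $\delta$ISS).** There are $\mu\ge1$, $\lambda\in(0,1)$ and $\gamma>0$ such that any two trajectories in $\mathcal X$ satisfy

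$$\|x_{a,k}-x_{b,k}\|\le\mu\lambda^k\|x_{a,0}-x_{b,0}\|+\gamma\sum_{j=0}^{k-1}\lambda^{k-1-j}\|u_{a,j}-u_{b,j}\|_\infty. \tag{2}$$

If $\varphi$ is Lipschitz in $u$, then (2) follows from the definition used in [1] by changing one input at a time.

The state constraint is $h(x)\le0$. Several state or output constraints are combined by taking their maximum.

**Assumption 2.** The function $h:\mathcal X\to\mathbb R$ is 1-Lipschitz. The target $(\bar x,\bar u)\in\mathcal X\times\mathcal U$ is an equilibrium with $h(\bar x)\le-d$, where $d>0$ is called the *clearance*. There are $D\ge d$ and $\rho>0$ such that $\|x-\bar x\|\le D$ on $\mathcal X$ and $\|u-\bar u\|_\infty\le\rho$ on $\mathcal U$.

Given an input sequence $\tilde u$ and $\theta\in[0,1]$, let $x^\theta$ be the trajectory that starts at $\bar x$ under the input $\bar u+\theta(\tilde u-\bar u)$.

**Definition 1 (Nonlinearity index).** The problem *has index* $\nu\ge0$ if, for all $\tilde u$, $k$ and $\theta$,

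$$h(x_k^\theta)\le\theta\,h(x_k^1)-(1-\theta)d+\nu d\,\theta(1-\theta). \tag{3}$$

An index is an upper bound, so any larger number is also an index. Linear systems with convex $h$ have index $0$. More generally, (3) holds if $\theta\mapsto h(x^\theta_k)$ is a maximum of functions whose second derivative is at least $-2\nu d$. Thus $\nu$ is a ratio of curvature to clearance.

### 2.1 Problem statement

**Problem 1 (Constrained regulation).** Given $x_0\in\mathcal X$, find inputs in $\mathcal U$ such that $h(x_k)\le0$ for all $k\ge0$ and $x_k\to\bar x$.

Let $\mathcal K_\varepsilon$ be the set of states from which Problem 1 has a solution with $h(x_k)\le-\varepsilon$ for all $k$. No bound is placed on how long this solution takes. The union of these sets over $\varepsilon>0$ contains every state that any controller can regulate with strict constraint satisfaction. We seek the horizon needed to solve Problem 1 on all of $\mathcal K_\varepsilon$.

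### 2.2 Proposed control architecture

As in [1], an NMPC law is fed by an observer. Its estimates satisfy $\hat x_k\in\mathcal X$ and

$$\|\hat x_k-x_k\|\le\mu_o\lambda_o^k\,e_o,\qquad e_o=\|\hat x_0-x_0\|, \tag{4}$$

with $\mu_o\ge1$ and $\lambda_o\in(0,1)$. A copy of the model has this property, and so does the GRU observer of [1]. State feedback is the case $e_o=0$.

## 3. Proposed Nonlinear MPC formulation

At time $k$, the following Finite Horizon Optimal Control Problem (FHOCP) is solved, with $R\succ0$, and its first input is applied:

$$
\begin{aligned}
\min\ \ &\sum_{\tau=0}^{N-1}\big(\|x_{k+\tau|k}-\bar x\|^2+\|u_{k+\tau|k}-\bar u\|_R^2\big)+2\sum_{\tau=N}^{N+M}\|x_{k+\tau|k}-\bar x\|^2\\
\text{s.t.}\ \ &x_{k|k}=\hat x_k,\qquad x_{k+\tau+1|k}=\varphi(x_{k+\tau|k},u_{k+\tau|k}),\\
&u_{k+\tau|k}\in\mathcal U\ \ (\tau<N),\qquad u_{k+\tau|k}=\bar u\ \ (\tau\ge N),\\
&h(x_{k+\tau|k})\le-\beta\lambda_o^k-\chi\tau\qquad(0\le\tau\le N+M).
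\end{aligned}\tag{5}
$$

This is the scheme of [1] with the state constraint imposed along the whole prediction. The tightening $\beta$ absorbs the observer error. The slope $\chi\ge0$ is needed only for setpoint changes. Throughout, we require

$$M\ge\log_\lambda\frac{d}{2\mu D}-1,\qquad \beta\ge\frac{\mu(1+\mu)\mu_o}{1-\lambda_o}\,e_o. \tag{6}$$

### 3.1 Sufficient horizons

For $0<\varepsilon\le d/4$, put

$$G=\frac{\gamma\rho\lambda}{(1-\lambda)^2},\quad K=\Big\lceil\log_\lambda\frac{\varepsilon}{8\mu D}\Big\rceil,\quad K'=\Big\lceil\log_\lambda\frac{(1-\lambda)\varepsilon}{8\mu^2D}\Big\rceil,\quad n_c=\Big\lceil\frac{8\mu\gamma\rho}{(1-\lambda)^2\varepsilon}\Big\rceil,$$

and define

$$
\begin{aligned}
N_1(\varepsilon)&=K+\left\lceil\frac{\ln\big(1+4d(1-\nu)/\varepsilon\big)}{\ln\big(1+d(1-\nu)/(2G)\big)}\right\rceil&&\text{for index }\nu<1,\\
N_2(\varepsilon)&=K+3+\left\lceil\frac{12G}{\sqrt{d\varepsilon}}+\frac12\log_2\frac d\varepsilon\right\rceil&&\text{for index }\nu\le1,\\
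N_3(\varepsilon)&=K'+n_c^{\,n_uK'}&&\text{for every problem.}
\end{aligned}\tag{7}
$$

Let $\bar N(\varepsilon)$ be the smallest of the numbers that apply. The key fact is that any safe manoeuvre can be shortened to $\bar N(\varepsilon)$ steps at the price of half its margin.

**Lemma 1.** Let Assumptions 1 and 2 hold and $0<\varepsilon\le d/4$. For every $x_0\in\mathcal K_\varepsilon$ there is an input sequence with $u_k=\bar u$ for $k\ge\bar N(\varepsilon)$ and $h(x_k)\le-\varepsilon/2$ for all $k\ge0$. If $\nu\le1$, it is enough that some trajectory from $x_0$, convergent or not, satisfies $h\le-\varepsilon$ at all times.

*Proof.* See Appendix A.1.

**Theorem 1.** Let Assumptions 1 and 2, (4) and (6) hold. Let $0<\varepsilon\le d/4$, $\beta\le\varepsilon/4$, $\chi=0$ and $N\ge\bar N(\varepsilon)$. Then, for every $x_0\in\mathcal K_\varepsilon$, the FHOCP (5) is feasible at all times and $h(x_k)\le0$ for all $k$. Moreover,

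$$\|x_k-\bar x\|\le C\varrho^k\big(\|x_0-\bar x\|+e_o\big),$$

where $C>0$ and $\varrho\in(0,1)$ do not depend on $x_0$ or $\hat x_0$.

*Proof.* See Appendix A.2.

### 3.2 Setpoint changes

Under hard constraints, a change of target can make an FHOCP infeasible. Below the threshold, a small slope $\chi$ prevents this.

**Theorem 2.** Let Assumption 1, (4) and (6) hold. Consider any family of targets that satisfy Assumption 2 with the same $d,D,\rho$ and have a common index $\nu<1$. Let $\chi>0$ and

$$N\ge N_1(\chi),\qquad 2\beta+\chi(N+M+1)\le\varepsilon\le d(1-\nu)/4. \tag{8}$$

Suppose that some trajectory from $x_0$ satisfies $h\le-\varepsilon$ at all times. Then (5) is always feasible and $h(x_k)\le0$ for all $k$, even if the target changes arbitrarily within the family at every step. If the target is eventually constant, $x_k$ converges to it exponentially.

*Proof.* See Appendix A.3.

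The choice $\beta\le\varepsilon/4$, $\chi=\varepsilon^2/d$, $N=N_1(\chi)$ satisfies (8) for all small $\varepsilon$, so the horizon remains $O(\log(1/\varepsilon))$. The family of targets need not be convex or connected.

### 3.3 Necessary horizons

Let $\mathcal A_H(x_0)$ be the set of input sequences of length $H$ for which $h(x_k)\le0$ at $k=0,\dots,H$.

**Definition 2 (Lookahead).** A control law has *lookahead* $H$ if its first input is determined by the model, the target, the constants of Section 2, $\varepsilon$, $x_0$ and $\mathcal A_H(x_0)$.

This covers hard-constrained NMPC laws of total horizon $H$ with any stage and terminal costs built from the model. It also allows terminal sets built from the model inside the ball of radius $d$ around $\bar x$. With state feedback and $\beta=\chi=0$, the law (5) has lookahead $N+M$. Soft-constrained laws are not covered, nor are laws that use an invariant set computed offline from all of $h$.

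**Definition 3 (Fork).** An *$H$-fork with margin $\varepsilon$ and index $\nu$* consists of a system, a target, a state $x_0$ and two constraint functions $h_0,h_1$ such that:

1. both problems satisfy Assumptions 1 and 2 with the same constants, and have index $\nu$;
2. $x_0\in\mathcal K_\varepsilon$ in both problems;
3. $\mathcal A_H(x_0)$ is the same in both problems;
4. no input $u_0$ begins a solution of Problem 1 in both problems.

A law with lookahead $H$ applies the same first input in the two problems of an $H$-fork. It therefore fails in at least one of them.

**Theorem 3.** Let $\lambda\in(0,1)$, $\nu\in[0,1]$ and $d\in(0,1/4]$. For all sufficiently small $\varepsilon$ there is an $H$-fork with margin $\varepsilon$, index $\nu$, clearance $d$, $n_u=2$, $n_x=4$, $\mu=\gamma=1/\lambda$, $\rho=D=1$ and

$$H=\Big\lfloor\frac{\ln(1/\varepsilon)}{16\,d(1-\nu)}\Big\rfloor\ \ \text{if }\nu<1,\qquad H=\Big\lfloor\frac1{12\sqrt{d\varepsilon}}\Big\rfloor-1\ \ \text{if }\nu=1.$$

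*Proof.* See Appendix A.4.

## 4. Application to GRUs

### 4.1 Computing the index

A single-layer GRU has the state equation

$$
\begin{aligned}
x_{k+1}&=z_k\circ x_k+(1-z_k)\circ r_k, & r_k&=\tanh\big(W_ru_k+U_r(f_k\circ x_k)+b_r\big),\\
z_k&=\sigma(W_zu_k+U_zx_k+b_z), & f_k&=\sigma(W_fu_k+U_fx_k+b_f).
\end{aligned}\tag{9}
$$

In this section all norms are maximum norms, $\mathcal U\subseteq[-1,1]^{n_u}$ and $\mathcal X=[-1,1]^{n_x}$. We call the GRU *$\lambda$-contractive* if $\varphi(\cdot,u)$ is $\lambda$-Lipschitz on $\mathcal X$ for every $u\in\mathcal U$, with $\lambda<1$. The training condition of [2] guarantees this, and [1, Proposition 1] computes such a $\lambda$ from the weights.

**Proposition 1.** A $\lambda$-contractive GRU satisfies Assumption 1 with $\mu=1$ and $\gamma=\frac12\|W_z\|+\|W_r\|+\frac14\|U_r\|\|W_f\|$. Put $p_x=\gamma\rho/(1-\lambda)$ and

$$p_z=\|W_z\|\rho+\|U_z\|p_x,\qquad p_f=\|W_f\|\rho+\|U_f\|p_x,\qquad p_r=\|W_r\|\rho+\|U_r\|\big(p_x+\tfrac14p_f\big),$$

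$$B=\tfrac15p_z^2+\tfrac12p_z(p_x+p_r)+\tfrac45p_r^2+\|U_r\|\big(\tfrac1{10}p_f^2+\tfrac12p_xp_f\big).$$

Then $\|\partial_\theta^2x_k^\theta\|\le B/(1-\lambda)$. If Assumption 2 holds and $h$ is convex, the problem has index $\nu=B/(2d(1-\lambda))$.

*Proof.* See Appendix A.5.

For convex constraints, the logarithmic regime is thus certified by one more inequality on the weights, $B<2d(1-\lambda)$. Since $B$ is proportional to $\rho^2$, it can always be met by restricting the input range to a radius of order $\sqrt d$. Such a restriction may shrink $\mathcal K_\varepsilon$.

### 4.2 GRUs above the threshold

Contractivity alone does not give a short horizon, and the value $1$ of the threshold cannot be increased.

**Theorem 4.** For every $\lambda\in(0,1)$ there is $c>0$, and for every $\nu>1$ there is $d=d(\lambda,\nu)>0$, such that the following holds for all sufficiently small $\varepsilon$. There is an $H$-fork with margin $\varepsilon$, index $\nu$, clearance $d$, $\mu=\gamma=\rho=1$, $D=2$ and

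$$H\ge\exp\big(c\ln^2(1/\varepsilon)\big).$$

Its system is a $\lambda$-contractive GRU with one input and $O(\ln^{12}(1/\varepsilon))$ neurons. Each of $h_0,h_1$ is the maximum of two affine functions.

*Proof.* See Appendix A.6.

These networks forget their past, to accuracy $\varepsilon$, in $O(\log(1/\varepsilon))$ steps. However, the constraint forces the controller to rewrite that past through its own inputs. The constrained system then acts as an error-corrected register with about $\log^2(1/\varepsilon)$ bits, and it must run through all its nonzero states before it can move to the setpoint.

**Remark 1.** The networks of Theorem 4 have constant gates and $\|U_r\|\le\lambda$, so they also pass the weight test of [1, Proposition 1]. The rate returned by that test is larger than $\lambda$, because it allows for gate values that never occur.

Fix $n_u,\mu,\lambda,\gamma,\rho,D,d,\nu$. Let $H^\star(\varepsilon)$ be the smallest lookahead of a state-feedback law that solves Problem 1 on $\mathcal K_\varepsilon$ for every problem with these constants, in any state dimension. Theorems 1, 3 and 4 give the main conclusion.

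**Corollary 1.** As $\varepsilon\to0$, $H^\star(\varepsilon)$ is $O(\log(1/\varepsilon))$ if $\nu<1$, $O(\varepsilon^{-1/2})$ if $\nu=1$, and $\exp O(\log^2(1/\varepsilon))$ if $\nu>1$. For every $\lambda$ and $\nu$, the other constants can be chosen so that $O$ may be replaced by $\Theta$.

This is a worst-case statement. A particular plant whose index exceeds $1$ may need only a short horizon, but this cannot in general be certified from the constants above.

## 5. Numerical illustration

Take $n_u=\mu=D=1$, $\lambda=0.5$ and $\gamma\rho=d=0.25$. Then $G=0.5$, and $M=2$ satisfies (6). The table evaluates the sufficient horizons (7); no simulation is involved.

| $\varepsilon$ | $N_1$ ($\nu=0.5$) | $N_2$ ($\nu=1$) | $N_3$ (general) |
|---|---|---|---|
| $10^{-2}$ | 44 | 136 | $\approx10^{32}$ |
| $10^{-4}$ | 90 | 1226 | $\approx10^{88}$ |
| $10^{-6}$ | 135 | 12035 | $\approx10^{166}$ |

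The constants have not been optimized. By Corollary 1, however, no general formula can change the type of growth in any column.

## 6. Conclusions

For exponentially $\delta$ISS systems with hard state constraints, we determined the order of the worst-case horizon needed for a nearly maximal domain of attraction. It is logarithmic in the inverse margin below a sharp nonlinearity threshold, grows as a square root at the threshold, and is quasi-polynomial above it. Training an RNN to be $\delta$ISS is therefore not enough to guarantee a short horizon without terminal sets. For GRUs with convex constraints, one further inequality on the weights is enough.

The analysis assumes an exact model and globally solved FHOCPs. Model mismatch, less conservative estimates of $\nu$, and the exact constant in the exponent for $\nu>1$ remain open.

## Appendix A. Proofs

Put $\omega(w)=d\,w(1-\nu+\nu w)$. With $w=1-\theta$, inequality (3) reads $h(x_k^\theta)\le(1-w)h(x_k^1)-\omega(w)$. For $\nu\le1$, $\omega$ is increasing on $[0,1]$ and

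$$\omega(w)\ge d(1-\nu)w,\qquad\omega(w)\ge dw^2. \tag{10}$$

### A.1 Proof of Lemma 1

**Case $\nu\le1$.** Let $(\tilde x,\tilde u)$ be any trajectory from $x_0$. We scale it toward the equilibrium at a speed proportional to the margin gained so far. Put $s(w)=\varepsilon/8+\omega(w)/2$ and

$$w_k=0\ \ (k\le K),\qquad w_{k+1}=\min\{1,\,w_k+s(w_k)/G\}\ \ (k\ge K).$$

Let $x$ be the trajectory from $x_0$ under $u_k=\bar u+(1-w_k)(\tilde u_k-\bar u)\in\mathcal U$. We claim that for every $k$ there is $w\in[0,1]$ with

$$h(x_k)\le(1-w)h(\tilde x_k)-\tfrac12\omega(w)+\tfrac38\varepsilon. \tag{11}$$

For $k\le K$ we have $x_k=\tilde x_k$, so take $w=0$. For $k>K$ take $w=w_{k-1}$ and $\theta=1-w$. Since $s$ is increasing, $0\le w-w_j\le(k-1-j)s(w)/G$ for $j<k$. By (2) and $\mu\lambda^KD\le\varepsilon/8$,

$$\|x_k-x_k^\theta\|\le\frac\varepsilon8+\frac{\gamma\rho\,s(w)}G\sum_{i\ge0}i\lambda^i=\frac\varepsilon8+s(w),\qquad\|x_k^1-\tilde x_k\|\le\frac\varepsilon8.$$

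Together with (3) and the Lipschitz property of $h$, this gives (11).

If $h(\tilde x_k)\le-\varepsilon$, then (10), (11) and $\varepsilon\le d/4$ give

$$h(x_k)\le-\tfrac58\varepsilon+\varepsilon w-\tfrac12dw^2\le-\tfrac58\varepsilon+\frac{\varepsilon^2}{2d}\le-\frac\varepsilon2.$$

It remains to count the steps until $w_k=1$. Let $\nu<1$ and $a=d(1-\nu)/(2G)$. Until saturation, $w_{k+1}\ge(1+a)w_k+\varepsilon/(8G)$ for $k\ge K$. Hence

$$w_{K+n}\ge\min\Big\{1,\ \frac{\varepsilon\big((1+a)^n-1\big)}{4d(1-\nu)}\Big\},$$

which gives $N_1$.

For any $\nu\le1$, put $w_*=\frac12\sqrt{\varepsilon/d}$ and $b=4G/\sqrt{d\varepsilon}$. Since $s\ge\varepsilon/8$, the level $w_*$ is reached within $\lceil b\rceil$ steps after time $K$. Since $s(w)\ge dw^2/2$, passing from $2^iw_*$ to $\min\{1,2^{i+1}w_*\}$ takes at most $\lceil2^{-i}b\rceil$ steps. At most $2+\frac12\log_2(d/\varepsilon)$ doublings are needed. The total is at most $3b+3+\frac12\log_2(d/\varepsilon)$, which gives $N_2$.

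**General case.** Let $(\tilde x,\tilde u)$ solve Problem 1 with margin $\varepsilon$. We erase its approximate loops. Put $\delta=(1-\lambda)\varepsilon/(2\mu)$ and choose $T\ge1$ with $\mu\|\tilde x_T-\bar x\|\le\delta$.

Partition $\bar u+[-\rho,\rho]^{n_u}$ into $n_c^{n_u}$ equal cubes. Label each time $t\ge K'$ by the list of cubes containing $\tilde u_{t-K'},\dots,\tilde u_{t-1}$, and give each time $t<K'$ a label of its own. There are at most $N_3$ labels. By (2), two times with the same label satisfy

$$\|\tilde x_t-\tilde x_{t'}\|\le2\mu\lambda^{K'}D+\frac{2\gamma\rho}{n_c(1-\lambda)}\le\delta.$$

Set $t_0=0$. While $t_i<T$, let $t_{i+1}$ be the last time in $[t_i+1,T]$ that has the label of $t_i+1$. The process ends with $t_n=T$. The labels of $t_1,\dots,t_n$ are distinct, so $n\le N_3$.

Apply $u_i=\tilde u_{t_i}$ for $i<n$, and $\bar u$ afterwards. Put $p_i=\tilde x_{t_i}$ for $i\le n$, and $p_i=\bar x$ afterwards. Then $p_0=x_0$, $h(p_i)\le-\varepsilon$ and $\|\varphi(p_i,u_i)-p_{i+1}\|\le\delta$ for all $i$. Summing the effects of these jumps with (2) gives $\|x_i-p_i\|\le\mu\delta/(1-\lambda)=\varepsilon/2$. ∎

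### A.2 Proof of Theorem 1

*Initial feasibility.* Apply the input of Lemma 1 from $\hat x_0$. By (2) and (6), the prediction satisfies $h\le-\varepsilon/2+\mu e_o\le-\varepsilon/2+\beta\le-\beta$. Minimizers exist by continuity and compactness.

The remaining steps hold for any $\chi\ge0$ with $\beta+\chi(N+M+1)\le d/2$.

*Recursive feasibility.* Let $\Delta_k=\|\hat x_{k+1}-\varphi(\hat x_k,u_k)\|$. By (2), (4) and (6),

$$\Delta_k\le(1+\mu)\mu_o\lambda_o^ke_o,\qquad\mu\Delta_k\le\beta(\lambda_o^k-\lambda_o^{k+1}).$$

Extend the optimal prediction at time $k$ by one more step with $\bar u$. The new state is within $\mu\lambda^{M+1}D\le d/2$ of $\bar x$. The last constraint of (5) therefore also holds for $\tau=N+M+1$. Applying the shifted inputs from $\hat x_{k+1}$ moves each predicted state by at most $\mu\Delta_k$. The resulting trajectory $\tilde x$ satisfies

$$h(\tilde x_\tau)\le-\beta\lambda_o^{k+1}-\chi(\tau+1),\qquad0\le\tau\le N+M. \tag{12}$$

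Thus (5) is feasible at time $k+1$. The constraint at $\tau=0$ gives $h(x_k)\le-\beta\lambda_o^k+\mu_o\lambda_o^ke_o\le0$.

*Stability.* Let $J_k^\star\ge\|\hat x_k-\bar x\|^2$ be the optimal cost. From $\varphi(\hat x_k,u_k)$, the shifted inputs cost at most

$$J_k^\star-\|\hat x_k-\bar x\|^2-\big(1-2\mu^2\lambda^{2(M+1)}\big)\|x^\star_{k+N|k}-\bar x\|^2\le J_k^\star-\|\hat x_k-\bar x\|^2,$$

because $\mu\lambda^{M+1}\le1/2$. For fixed inputs, (2) and Minkowski's inequality show that the square root of the cost is Lipschitz in the initial state, with constant $c_1=\mu\sqrt{2/(1-\lambda^2)}$.

If $\|\hat x_k-\bar x\|\le d/(2\mu)$, the constant input $\bar u$ is feasible, so $J_k^\star\le c_1^2\|\hat x_k-\bar x\|^2$. The cost is also bounded on $\mathcal X\times\mathcal U^N$. Hence $J_k^\star\le c_2\|\hat x_k-\bar x\|^2$ in all cases, for some $c_2>1$. It follows that

$$\sqrt{J_{k+1}^\star}\le\sqrt{1-1/c_2}\,\sqrt{J_k^\star}+c_1\Delta_k.$$

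The bound on $\Delta_k$ and (4) give the exponential estimate. ∎

### A.3 Proof of Theorem 2

Fix $k$ and put $e_\tau=\beta\lambda_o^k+\chi(\tau+1)$ for $0\le\tau\le N+M$. By (8), $e_\tau\le\varepsilon-\beta\le d(1-\nu)/2$.

There is a trajectory $\tilde x$ from $\hat x_k$ with $h(\tilde x_\tau)\le-e_\tau$ for these $\tau$. For $k=0$, this follows from the hypothesis on $x_0$ and $\mu e_o\le\beta$. For $k>0$, it follows inductively from (12), applied with the previous target. Extend $\tilde x$ arbitrarily.

Apply the scaling construction of A.1 to $\tilde x$, with the current target and with $\chi$ in place of $\varepsilon$. The new input equals the current $\bar u$ from step $N_1(\chi)\le N$ on. By (10) and (11), the new trajectory satisfies

$$h(x_\tau)\le-(1-w)e_\tau-\tfrac12d(1-\nu)w+\chi\le-e_\tau+\chi=-\beta\lambda_o^k-\chi\tau.$$

So (5) is feasible. Constraint satisfaction, and convergence once the target is constant, follow as in A.2. ∎

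### A.4 Proof of Theorem 3

Let $u=(a,b)\in[-1,1]^2$ and $x_k=(u_{k-1},u_{k-2})\in[-1,1]^4$. Use the maximum norm and the target $0$. Assumption 1 holds with $\mu=\gamma=1/\lambda$.

For $s\in\{0,1\}$, consider the directed graph with:

- the edge $2H\to0$;
- the paths $0\to1\to\dots\to H$ and $0\to-1\to\dots\to-H$;
- one loop, at the vertex $(-1)^sH$.

To each edge $j\to j'$ attach the ray from the origin through $\big(1,\frac{j'}{2H},1,\frac j{2H}\big)$. Let $\mathcal C_s$ be the union of these rays, and define

$$h_s(x)=\tfrac12\operatorname{dist}(x,\mathcal C_s)-2\varepsilon-\omega\big(1-|[x]_3|\big),\qquad x_0=(1,0,1,1).$$

*Property 1.* Since $0\le\omega'\le2d\le1/2$, the function $h_s$ is 1-Lipschitz. Also $h_s(0)\le-d$. We have $x_k^\theta=\theta x_k^1$, so the distance term is linear in $\theta$, and the last term has second derivative at least $-2\nu d$. The problem therefore has index $\nu$.

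*Property 2.* Keep $a=1$, follow the path to the loop and stay there. Then $h_s=-2\varepsilon$ at all times. Lemma 1, applied with $2\varepsilon$, gives $x_0\in\mathcal K_\varepsilon$.

*Properties 3 and 4.* Consider an admissible input sequence. Put $w_k=1-a_k$, so that $w_{-1}=0$, and $\delta_k=4\varepsilon+2\omega(w_{k-1})$. While $a_{k-1}\ge0$, the constraint places $x_{k+1}$ within $\delta_k$ of the ray of some edge $j\to j'$. This implies

$$w_k\le w_{k-1}+2\delta_k,\qquad\Big|b_{k-1}-\frac{a_{k-1}j}{2H}\Big|\le2\delta_k,\qquad\Big|b_k-\frac{a_kj'}{2H}\Big|\le2\delta_k. \tag{13}$$

Let $k\le H$. If $\nu=1$, induction gives $\delta_k\le6\varepsilon$ and $w_k\le12\varepsilon(k+1)\le\sqrt{\varepsilon/d}$. If $\nu<1$, then $\omega(w)\le2d(1-\nu)w$ for $w\le1-\nu$. For small $\varepsilon$, induction gives

$$w_k\le8\varepsilon(k+1)e^{8d(1-\nu)k}\le8(H+1)\sqrt\varepsilon.$$

In both cases, for small $\varepsilon$, we have $a_k\ge1/2$ and $\delta_k<1/(16H)$ for all $k\le H$.

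By (13), $j$ and $j'$ are then the integers nearest to $2Hb_{k-1}/a_{k-1}$ and $2Hb_k/a_k$. The edges used by $x_1,\dots,x_{H+1}$ thus form a walk starting at $0$. Its first $H$ edges belong to both graphs, which proves property 3. The next edge must be the loop. This forces $b_0$ to have the sign $(-1)^s$, which proves property 4. ∎

### A.5 Proof of Proposition 1

We use $|\sigma'|\le\frac14$, $|\sigma''|\le\frac1{10}$, $|\tanh'|\le1$, $|\tanh''|\le\frac45$ and $\|x-r\|\le2$. Differentiating (9) gives $\|\partial_u\varphi\|\le\gamma$. Together with $\|\partial_x\varphi\|\le\lambda$, this yields (2) and $\|\partial_\theta x_k^\theta\|\le p_x$.

Let primes denote derivatives along a straight line in $(x,u)$ whose direction satisfies $\|x'\|\le p_x$ and $\|u'\|\le\rho$. Then $\|z'\|\le p_z/4$ and $\|z''\|\le p_z^2/10$, and similarly for $f$. Hence

$$\|r'\|\le p_r,\qquad\|r''\|\le\tfrac45p_r^2+\|U_r\|\big(\tfrac1{10}p_f^2+\tfrac12p_xp_f\big).$$

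Since $\varphi''=z''\circ(x-r)+2z'\circ(x'-r')+(1-z)\circ r''$, we obtain $\|\varphi''\|\le B$. The chain rule gives $\|\partial^2_\theta x^\theta_{k+1}\|\le\lambda\|\partial^2_\theta x^\theta_k\|+B$, and so $\|\partial^2_\theta x^\theta_k\|\le B/(1-\lambda)$.

Therefore $x_k^\theta$ is within $\theta(1-\theta)B/(2(1-\lambda))$ of $\theta x_k^1+(1-\theta)\bar x$. Convexity and Lipschitz continuity of $h$ give (3). ∎

### A.6 Proof of Theorem 4

Let $\mathcal U=[-1,1]$, $\bar u=0$ and $\kappa=\lambda/2$. Let $m$ be a large integer. Constants implicit in $2^{O(m)}$ depend only on $\lambda$.

Steps 1 and 2 encode a long computation in polynomial inequalities on recent inputs. Steps 3–5 realize them with a GRU of index $\nu$. Step 6 verifies the fork.

**Step 1. An error-correcting register.** Choose a prime $q$ with $2^{m-1}<q<2^m$. A primitive polynomial of degree $m$ over $\mathbb F_q$ exists [18]. It provides $a_1,\dots,a_m\in\{0,\dots,q-1\}$ such that the map

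$$(r_1,\dots,r_m)\mapsto\Big(r_2,\dots,r_m,\ \sum_ia_ir_i\bmod q\Big)$$

has an orbit $\mathbf r_0,\mathbf r_1,\dots$ of least period $q^m-1$. Put $P=q^m-2$.

A *tape* is a real sequence $(\xi_k)_{k\in\mathbb Z}$. Its *block* $t\ge0$ occupies the times $t\ell,\dots,(t+1)\ell-1$, where $\ell=8m+5$. The intended format of a block is

$$(0,1,1,\ 0,*,\ 0,*,\ \dots,\ 0,*).$$

The $4m+1$ starred entries are, in order, the registers $r_1,\dots,r_m$, the bits $b_1,\dots,b_m,c_1,\dots,c_{2m}$, and a *fork bit* $e$. In a sequence of such blocks, the markers $(1,1)$ are the only adjacent nonzero entries.

Consider two consecutive blocks, with primes marking the later one. We impose that the fixed entries of the later block have their intended values, that $v(v-1)=0$ for each of its bits $v$ including $e'$, and that

$$e'=e,\quad r'_i=r_{i+1}\ (i<m),\quad r'_m=\sum_j2^{j-1}b'_j,\quad\sum_ia_ir_i=r'_m+q\sum_j2^{j-1}c'_j. \tag{14}$$

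Let $E$ be the sum of the squared residuals of all these equations. It is a polynomial of degree 4.

For $e\in\{0,1\}$, define the *nominal tape* $\xi^e$ as follows. It vanishes at negative times. Its block $t$ has the intended format, registers $\mathbf r_t$ and fork bit $e$. The other bits are zero in block $0$ and solve (14) in later blocks. This is possible because the quotient in the last equation is below $mq\le2^{2m}$. The two nominal tapes first differ at time $k_0=\ell-1$.

*Rounding claim.* Put $\delta=2^{-3m-4}$. Suppose that a tape is nominal before $k_0$, and that $E\le\delta^2$ on each consecutive pair among the blocks $0,\dots,t_*$, where $t_*\ge1$. Then all entries of these blocks are within $1/4$ of integers. After rounding, the blocks have the intended format and a common fork bit in $\{0,1\}$, and block $t$ has registers congruent to $\mathbf r_t$ modulo $q$.

To prove this, note that each residual is at most $\delta$. The bits of the blocks $t\ge1$ are within $2\delta$ of $\{0,1\}$, and the fork bit of block $0$ is within $3\delta$. Hence $r'_m$ is within $2^{m+1}\delta$ of an integer. Every register is obtained by fewer than $m$ copies from such a value or from an exact initial value. So every entry is within $2^{m+2}\delta$ of an integer. After rounding, each residual is an integer of modulus at most

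$$\big(1+(mq+1)2^{m+2}+q\,2^{2m+1}\big)\delta<1.$$

The rounded blocks therefore satisfy all the equations exactly, which proves the claim.

**Step 2. Polynomial constraints.** Let $(\pi^e_0,\dots,\pi^e_{\ell-1})$ be block $P$ of $\xi^e$. For any tape and time $k$, let $E(k)$ be $E$ evaluated on $\xi_{k-2\ell+1},\dots,\xi_k$, and put

$$\Psi(k)=(\xi_{k-2\ell+2}\,\xi_{k-2\ell+3})^2,\qquad\Phi_e(k)=16\sum_{i=0}^{\ell-1}\big(\xi_{k-2\ell+i}-\pi^e_i\big)^2.$$

Thus $\Psi$ detects a marker, and $\Phi_e$ vanishes when the final block is read. With $T=256\,\ell^22^{6m}+1$ and $\Lambda=4T/\delta^2$, define

$$\Pi(k)=\Phi_0(k)\Phi_1(k)\big(\Lambda\Psi(k)E(k)+\xi_k^2\big)-T,\qquad\Pi_s(k)=2-\Phi_{1-s}(k)\quad(s=0,1).$$

Put $k_1=(P+2)\ell$. Two facts will be used.

**(a)** On a nominal tape, $\Psi(k)E(k)=0$, $\Phi_e(k)\le16\ell4^m$ and $\xi_k^2\le4^m$. Hence $\Pi(k)\le-1$ for all $k$.

**(b)** Suppose that the entries read by $\Phi_e(k)$ are nominal entries before $k_0$ or are covered by the rounding claim. Then $\Phi_e(k)\ge9$, unless $k\ge k_1$ and the rounded fork bit is $e$.

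For (b), one mismatch after rounding contributes at least $16(3/4)^2=9$. An exact match must align the markers. It then requires $k=(t+2)\ell$ with $t\ge0$, $\mathbf r_t=\mathbf r_P$ and fork bit $e$, so that $t\ge P$.

Identify inputs with tapes through

$$u_k=1-2^{-m}\xi_k/\sqrt{2T}.$$

Call $[1-2^{-m},1]$ the *trap*. An input in $\mathcal U$ lies in the trap exactly when $\xi_k^2\le2T$, and all nominal inputs do. As functions of the $L=2\ell+1$ inputs $u_{k-2\ell},\dots,u_k$, the polynomials $\Pi$ and $\Pi_s$ have degree at most 12. The absolute values of their coefficients sum to $2^{O(m)}$.

**Step 3. Realizing the polynomials.** We first build an acyclic network

$$x_{k+1}=\tanh(Wu_k+Ux_k+b),\qquad\|W\|\le1,\quad\|U\|\le\kappa. \tag{15}$$

For $\alpha\in(0,1)$, form the delay line $[x_{k+1}]_1=\tanh(\alpha u_k)$ and $[x_{k+1}]_{j+1}=\tanh(\kappa[x_k]_j)$ for $1\le j<L$. Put $v_j=[x_k]_j/(\alpha\kappa^{j-1})$. For states generated by a past input sequence, the bounds $|\tanh v|\le|v|$ and $|\tanh v-v|\le|v|^3/3$ give $|v_j|\le1$ and $|v_j-u_{k-j}|\le\alpha^2$.

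Products are obtained by finite differences, as in [16]. Fix $b_*$ with $\tanh^{(i)}(b_*)\ne0$ for $1\le i\le12$, and put $t=\alpha\kappa^L/12$. For $i\le12$,

$$\sum_{\iota\in\{\pm1\}^i}\iota_1\cdots\iota_i\tanh\Big(b_*+t\sum_{l=1}^i\iota_lv_{j_l}\Big)=(2t)^i\big(\tanh^{(i)}(b_*)+O(t)\big)v_{j_1}\cdots v_{j_i}.$$

Each $\tanh$ on the left is a neuron fed by the delay line, with absolute row sum at most $\kappa$. Every monomial is thus reproduced with error $O(\alpha)$ and coefficients $O(t^{-12})$.

A suitable $\alpha=2^{-O(m)}$ now gives $O(m^{12})$ neurons and affine functions $\hat\Pi,\hat\Pi_s$ of the state such that, for all inputs,

$$|\hat\Pi(x_{k+2})-\Pi(k)|\le\tfrac18,\qquad|\hat\Pi_s(x_{k+2})-\Pi_s(k)|\le\tfrac18.$$

For each of these functions, the absolute values of the coefficients, including the constant term, sum to at most $2^{Cm}$. The integer $C\ge1$ depends only on $\lambda$. Put $\eta=2^{-(C+1)m}$ and $p=C+2$.

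**Step 4. Creating clearance.** We add a subnetwork that does not depend on $m$. Its contribution is negligible on the trap and negative at $\bar u=0$.

Choose a smooth function $\vartheta:[-1,1]\to[0,1]$ that vanishes near $1$ and has $I=\int_0^1v\vartheta(v)\,dv>1/(2\nu^{1/3})$. This is possible because $\nu>1$. The function $F_*(u)=-I^{-1}\int_u^1(v-u)\vartheta(v)\,dv$ satisfies

$$F_*(0)=-1,\qquad F_*^{(i)}(1)=0\ \ (0\le i<p),\qquad F_*''>-2\nu^{1/3}. \tag{16}$$

Let $\psi(u)=\tanh(\kappa\tanh u)$. Let $V$ be the span of the constants and the functions $\tanh(a\psi+b)$ with $|a|\le\kappa$ and $b\in\mathbb R$. Differentiating in $a$ at $0$, as in [17], shows that the closure of $V$ in $C^p[-1,1]$ contains all powers of $\psi$. Since $\psi$ is a diffeomorphism onto its image, $V$ is dense.

A dense linear subspace is also dense in every closed affine subspace of finite codimension. Some element of $V$ therefore satisfies (16). Multiply it by $d_0\in(0,1]$, small enough that the absolute values of its non-constant coefficients sum to at most $1/2$, and call the result $F$. Then

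$$F(0)=-d_0,\qquad F''>-2\nu^{1/3}d_0.$$

On the trap, $|F|=O(2^{-pm})$, so $|F|\le\eta/4$ there for large $m$.

Append to (15) a chain of two neurons computing $\psi$, followed by a layer containing the neurons of $F$. This gives an affine function $\hat F$ with $\hat F(x_{k+2})=F(u_{k-1})$. Define

$$Y=\hat F+\eta\hat\Pi,\qquad Y_s=\hat F+\eta\hat\Pi_s,\qquad h_s=\max\{Y,Y_s\}.$$

These functions are 1-Lipschitz.

**Step 5. The GRU and its index.** In (9), take constant gates $f_k=1/2$ and $z_k=\zeta\in(0,\kappa]$, together with $W_r=W$, $U_r=2U$ and $b_r=b$. This gives

$$x_{k+1}=\zeta x_k+(1-\zeta)\tanh(Wu_k+Ux_k+b).$$

The GRU is $\lambda$-contractive, and (2) holds with $\mu=\gamma=1$. Its equilibrium $\bar x$ does not depend on $\zeta$. Put $d=\nu^{-1/3}d_0$. For large $m$, we have $h_s(\bar x)\le-d_0+2^{-m}\le-d$.

We check the index along $x_k^\theta$. By Proposition 1, the second $\theta$-derivatives of $\eta\hat\Pi$ and $\eta\hat\Pi_s$ are $O(2^{-m})$, uniformly in $\zeta$. For $\zeta=0$ we have $\hat F(x_k^\theta)=F(\theta\tilde u_{k-3})$, with $\tilde u_j=0$ for $j<0$. Its second derivative is at least $-2\nu^{1/3}d_0$.

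For $\zeta>0$, each neuron is the average of its past activations with weights $(1-\zeta)\zeta^j$. By induction over the three layers of the $F$-subnetwork, its neurons and their first two $\theta$-derivatives are bounded and converge as $\zeta\to0$, uniformly in $k,\theta,\tilde u$. Since $\nu d=\nu^{2/3}d_0>\nu^{1/3}d_0$, the second derivatives of $Y$ and $Y_s$ are at least $-2\nu d$ for large $m$ and small $\zeta$. This proves property 1 of Definition 3.

Start the control problem at time $k_0$, in the state that (15) reaches under the nominal past inputs. From this state, the trajectories of the GRU and of (15) under the same input differ by at most $2\zeta/(1-\kappa)$. Choose $\zeta$ so small that this is at most $\eta/8$. Then, for $k\ge k_0-2$,

$$|Y(x_{k+2})-F(u_{k-1})-\eta\Pi(k)|\le\eta/4,$$

and the same holds for $Y_s$ and $\Pi_s$. In particular, if $u_{k-1}$ is in the trap,

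$$|Y(x_{k+2})-\eta\Pi(k)|\le\eta/2,\qquad|Y_s(x_{k+2})-\eta\Pi_s(k)|\le\eta/2. \tag{17}$$

**Step 6. The fork.**

*Property 2.* For the constraint $h_s$, follow the nominal tape $\xi^s$ at the times $k<k_1$, and apply $u_k=0$ from $k_1$ on. By (a), $\Pi(k)\le-1$ for $k<k_1$. Also $\Pi(k_1)=-T$, because $\Phi_s(k_1)=0$. By (b), $\Pi_s(k)\le-7$ for $k\le k_1$. So (17) gives $h_s(x_{k+2})\le-\eta/2$ for $k_0-2\le k\le k_1$.

For $k>k_1$ we have $u_{k-1}=0$, so $h_s(x_{k+2})\le-d_0+2^{1-m}\le-\eta/2$ for large $m$. The state converges to $\bar x$. Hence the initial state lies in $\mathcal K_{\eta/2}$.

*An invariant.* Consider any input sequence along which $Y\le0$. Let $(I_k)$ be the following statement: all inputs up to time $k$ are in the trap, and $E\le\delta^2$ on all pairs of consecutive blocks completed by time $k$. Statement $(I_{k_0-1})$ is true.

Assume $(I_{k-1})$. Then (b) applies at time $k$. Indeed, for $k<2\ell$ the functions $\Phi_e(k)$ read only entries before $k_0$. For $k\ge2\ell$, block $1$ is complete, and every entry read is at a negative time or in a block completed before $k$.

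Suppose in addition that $\Phi_0(k)\Phi_1(k)\ge1$. From $Y(x_{k+2})\le0$ and (17) we get $\Pi(k)\le1/2$, and therefore

$$\Lambda\Psi(k)E(k)+\xi_k^2\le2T.$$

So $u_k$ is in the trap. If time $k$ completes a block $t\ge1$, then $\Psi(k)$ reads the marker of block $t-1$. In that case $\Psi(k)\ge(1-\delta)^4\ge1/2$, and $E(k)\le4T/\Lambda=\delta^2$. Thus $(I_k)$ holds.

*Property 3.* For $k<k_1$, fact (b) gives $\Phi_0(k),\Phi_1(k)\ge9$, so the induction proceeds. Moreover $\Pi_s(k)\le-7$, so (17) gives $Y_s(x_{k+2})<0$ for both values of $s$. Up to time $k_1$, each constraint $h_s\le0$ therefore admits exactly the same input sequences as $Y\le0$. This proves property 3 with $H=k_1-k_0$.

*Property 4.* Consider an input sequence with $h_s\le0$ at all times, and suppose that its rounded fork bit is $1-s$. Given $(I_{k-1})$, fact (b) yields $\Phi_s(k)\ge9$. The constraint $Y_s\le0$ and (17) yield $\Phi_{1-s}(k)\ge3/2$. The induction then continues for all $k$, and the input never leaves the trap.

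The first neuron of the $\psi$-chain consequently stays at or above $\tanh(1/2)$, whereas it is zero at $\bar x$. So the sequence does not solve Problem 1. Every solution for $h_s$ therefore has $|\xi_{k_0}-s|\le1/4$, which proves property 4.

Finally, $H\ge q^m\ge2^{m(m-1)}$. Given a small $\varepsilon$, take the largest $m$ with $\eta/2=2^{-(C+1)m-1}\ge\varepsilon$. Then $m=\Theta(\ln(1/\varepsilon))$ with constants depending only on $\lambda$, and the theorem follows. ∎
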